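# Sketched Jacobian Regularization Does Not Accumulate Error: Optimal Guarantees for Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can protect earlier tasks with a quadratic penalty built from random sketches of their Jacobians. Heckel (2022) proved that this works for two tasks and argued that the errors compound over longer sequences. We show that they do not. For linear models and any number of arbitrary tasks, sketches with $s$ rows achieve the joint training loss up to a factor $1+O(r/s)$, where $r$ is the effective rank. The bound contains neither the number of tasks nor a condition number, and it also holds if all tasks share one sketch. With one sketch per task, the rate and its leading constant are optimal among all learners that keep these sketches. We extend the guarantee to finite-width ReLU networks trained by gradient descent. The randomness is essential: worst-case errors of the same size can grow exponentially in the number of tasks.

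## 1 Introduction

Suppose a model is trained on one task after another, and the data of each task is discarded when the next arrives. Regularization based methods such as elastic weight consolidation [KPR+17] replace the discarded data with a quadratic penalty. Heckel [Hec22] builds this penalty from Gaussian sketches of past Jacobians. He proves that the resulting algorithm, regularization with sketched Jacobians (RSJ), stays close to joint training for linear models and for infinitely wide two-layer networks.

Those guarantees have three limitations. They cover two tasks, and Section 5.2 of [Hec22] argues informally that the errors compound from the third task on. The bound for linear models degrades with the condition number. The bound for networks is trivial unless the sketch has more rows than the Jacobian it replaces.

The first limitation reflects a real difficulty. From the third task on, the penalty is centered at a point that itself depends on the sketches, so earlier errors feed into later ones. We control this feedback and remove all three limitations.

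We obtain the following results:

- Our main result is that for linear models, RSJ is within a factor $1+O(r/s)$ of joint training after any number $K$ of tasks. This remains true with a single sketch, whose size does not grow with $K$.
- With one sketch per task, the error can decrease with $K$. For the Gaussian regression tasks of [Hec22] in dimension $d$, it is $O(\sqrt{d/(Ks)})$, and for large $K$ one row per task suffices. If the tasks share a parameter, a single sketch with slightly more than $r$ rows matches the statistical error bound of joint training.
- For ReLU networks of finite width, gradient descent on the RSJ losses nearly attains the global minimum of the joint loss. The risk bound holds for every $K$ and needs no assumption on the smallest eigenvalue of the kernel.
- We give a matching lower bound for all learners that see past Jacobians only through their sketches. We also show that spectral accuracy of the penalties alone does not prevent exponential error growth.

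### 1.1 Related work

Apart from [Hec22], the closest work is that of Li et al. [LKW+21], who proposed sketched penalties as well as the idea of adding up the sketches of different tasks. Their theorems bound the error of the penalty, not that of the trained model. The guarantees for SketchOGD [MWBA23] likewise concern the quality of the sketch. Li, Wu, and Braverman [LWB25] relate the rank of a penalty to the risk, for two tasks with a common minimizer and commuting covariances. Results for many tasks treat unregularized training [EMW+22], penalties of unrestricted size [YFL+20, ZWHL24, NEL26], or replay and distillation with a common predictor [PTX+26]. We know of no earlier guarantee for the model that RSJ learns from more than two tasks.

A linear model can also be fit by one-pass least-squares solvers. Sketch-and-solve attains relative error $O(r/s)$ [Sar06, ACW17]. However, both it and the Hessian sketch are statistically inefficient unless $s$ is comparable to the sample size [PW16, WGM18], and Theorem 2 shows that RSJ does not have this defect. Frequent Directions [SP21] maintains a data-dependent summary by repeated singular value decompositions, and can be more accurate per stored row. Our optimality claims concern Gaussian sketches only.

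## 2 Problem statement

Tasks $t=1,\dots,K$ arrive in order. Task $t$ has $n_t$ examples with labels $y_t\in\mathbb R^{n_t}$, and a model with parameter $\theta\in\mathbb R^p$ makes the predictions $f_t(\theta)\in\mathbb R^{n_t}$ on them. Let $N=\sum_t n_t$, and let $y\in\mathbb R^N$ collect all labels. The data does not depend on the learner's randomness. Our reference is joint training with weight decay $\gamma\ge0$, which minimizes

$$F(\theta)=\gamma\|\theta\|^2+\sum_{t=1}^K\|f_t(\theta)-y_t\|^2 .$$

We write $\|u\|_Q^2=u^\top Qu$. Throughout, $\delta\in(0,1)$, and $C$ is a sufficiently large numerical constant.

## 3 Regularization with sketched Jacobians

RSJ starts from $\theta_0=0$ and $Q_0=\gamma I$. On task $t$ it computes a minimizer $\theta_t$ of

$$\mathcal L_t(\theta)=\tfrac12\|f_t(\theta)-y_t\|^2+\tfrac12\|\theta-\theta_{t-1}\|_{Q_{t-1}}^2. \tag{1}$$

It then evaluates the Jacobian $J_t$ of $f_t$ at $\theta_t$, draws a fresh $S_t\in\mathbb R^{s\times n_t}$ with iid $\mathcal N(0,1/s)$ entries, and sets $Q_t=\gamma I+M_t^\top M_t$. We consider two choices of $M_t$.

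i) **Stacked sketches.** $M_t$ is the vertical concatenation of $S_1J_1,\dots,S_tJ_t$. For $\gamma=0$ this is the algorithm analyzed in [Hec22]. It stores $p(1+Ks)$ numbers.

ii) **Merged sketch.** $M_t=M_{t-1}+S_tJ_t$ with $M_0=0$. This is a Gaussian, undiscounted version of the update in [LKW+21]. It stores $p(1+s)$ numbers.

## 4 Guarantees for linear models

Let $f_t(\theta)=J_t\theta$, let $J$ be the concatenation of the $J_t$, and put $H_t=J_t^\top J_t$ and $A=\gamma I+J^\top J$. If $\gamma=0$, we restrict all vectors to the row space of $J$. This changes no loss and makes $A$ invertible. The joint solution $\theta^*$ then satisfies $F(\theta)-F(\theta^*)=\|\theta-\theta^*\|_A^2$. Define

$$r=\operatorname{tr}(A^{-1}J^\top J),\qquad \ell=\max_t\operatorname{tr}(A^{-1}H_t),\qquad D=F(\theta^*)-\sum_t\min_\theta\|J_t\theta-y_t\|^2 .$$

The effective rank $r$ is at most the rank of $J$, with equality if $\gamma=0$. The leverage $\ell\le r$ is the largest contribution of one task to $r$. The quantity $D\le F(\theta^*)$ is the part of the joint loss that could be avoided by fitting each task separately without weight decay.

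**Theorem 1.** *Let the number of tasks and their data be arbitrary.*

*i) For either variant, if $s\ge C(r+\log(2/\delta))$, then with probability at least $1-\delta$,*

$$F(\theta_K)-F(\theta^*)\le C\,\frac{r+\log(2/\delta)}{s}\,D .$$

*ii) For stacked sketches, let $s\ge1$ and $\varepsilon\in(0,1)$, and let $\mathcal E$ be the event that $Q_{K-1}+H_K\succeq(1-\varepsilon)A$. Then*

$$\mathbb E\big[(F(\theta_K)-F(\theta^*))\,1_{\mathcal E}\big]\le\frac{\min\{r+4,\;8\ell\}}{(1-\varepsilon)^2\,s}\,D .$$

*Moreover, $\mathbb P(\mathcal E^c)\le4(r+1)e^{-\varepsilon^2s/(5\ell)}$, and $\mathbb P(\mathcal E^c)\le\delta$ if $s\ge C(r+\log(2/\delta))/\varepsilon^2$.*

Part i bounds the relative error equally well for every way of splitting a data set into tasks and ordering them. Part ii identifies the leading constant, which equals one and is optimal by Theorem 4. It also shows that, up to a logarithm, each stacked sketch only needs to be as large as the leverage of a single task. The minimization in (1) may be inexact; see Lemma 2.

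Theorem 1 of [Hec22] is phrased in terms of gradient descent iterates. Our result takes the following form in those terms.

**Corollary 1.** *Let $\gamma=0$, and let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $J$. Let $\theta^{(j)}$ and $\tilde\theta^{(j)}$ be the gradient descent iterates on $\mathcal L_K$ and on $F/2$, started at zero with stepsize $\eta\le1/(2\sigma_1^2)$. Under the condition of Theorem 1i, with probability at least $1-\delta$,*

$$\sup_j\|\theta^{(j)}-\tilde\theta^{(j)}\|\le C\sqrt{\frac{r+\log(2/\delta)}{s}}\;\frac{\|y\|}{\sigma_r}.$$

The corresponding bound in [Hec22, Theorem 1ii] is for $K=2$ and has an additional factor $\sigma_1/\sigma_r$.

### 4.1 Continual learning on many regression tasks

Consider the model of [Hec22, Section 5.1] with $K$ tasks. Task $t$ has $n$ examples $y=\langle x,\mu_t\rangle+z$, where $x\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,\sigma^2)$. The average risk is minimized by $\bar\mu=\frac1K\sum_t\mu_t$. Put $\Delta^2=\frac1K\sum_t\|\mu_t-\bar\mu\|^2$.

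Suppose that $n\ge C(d+\log K)$ and $Ks\ge Cd\log(2d)$. We show in Appendix B that stacked RSJ with $\gamma=0$ satisfies, with probability at least $0.9$,

$$\|\theta_K-\bar\mu\|\le C\sqrt{\frac d{Kn}}\,(\Delta+\sigma)+C\sqrt{\frac d{Ks}}\,\Big(\Delta+\sigma\sqrt{d/n}\Big). \tag{2}$$

The first term is the error of joint training, and the second is due to sketching. Both vanish as $K$ grows, even if $s=1$.

### 4.2 Continual learning on tasks with a common parameter

With noisy labels and many small tasks, $D$ can be proportional to $N$. RSJ then does much better than Theorem 1 suggests.

**Theorem 2.** *Let $\gamma>0$ and $y_t=J_t\theta^\circ+z_t$, where the $J_t$ are arbitrary and the $z_t$ are independent and centered, with covariance at most $\sigma^2I$. Put $\kappa=\|A\|/\gamma$. For either variant, if $s\ge C(r+\log(2\kappa/\delta))$, then with probability at least $1-\delta$,*

$$\|\theta_K-\theta^*\|_A^2\le C\,\frac{r+\log(2/\delta)}{\delta s}\,\Big(\gamma\|\theta^\circ\|^2+\sigma^2r(1+\log\kappa)\Big).$$

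Joint training obeys $\mathbb E\|\theta^*-\theta^\circ\|_A^2\le\gamma\|\theta^\circ\|^2+\sigma^2r$. For fixed $\delta$, the sketching error is negligible relative to this bound once $s\gg(r+1)(1+\log\kappa)$.

Sketch-and-solve and the Hessian sketch store the same matrix as merged RSJ. Their errors scale as $(r/s)\|J\theta^*-y\|^2$ and $(r/s)\|J\theta^*\|^2$ [PW16, WGM18], and both typically grow linearly in $N$. For bounded features and fixed $r$ and $\gamma$, our bound grows logarithmically.

## 5 Guarantees for two-layer neural networks of finite width

Let $k$ be even, let $\theta=(\theta_{[1]},\dots,\theta_{[k]})\in\mathbb R^{dk}$, and consider

$$f_\theta(x)=\frac1{\sqrt k}\sum_{j=1}^kv_j\,\mathrm{relu}\big(\langle w_j+\theta_{[j]},x\rangle\big).$$

For $j\le k/2$ we take $v_j=1$, $v_{j+k/2}=-1$, and $w_j=w_{j+k/2}\sim\mathcal N(0,I)$, independently over $j$. This is the network of [Hec22], but with the symmetric initialization of [COB19], so that $f_0=0$. Gradients are computed with $\mathrm{relu}'(0)=0$.

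All examples are independent. Those of task $t$ are drawn from a distribution $P_t$ with $\|x\|=1$ and $|y|\le1$. Let $\phi$ be a loss with values in $[0,1]$ that is $1$-Lipschitz in its first argument and satisfies $\phi(y,y)=0$. The risk is

$$R(\theta)=\sum_t\frac{n_t}N\,\mathbb E_{P_t}\,\phi(f_\theta(x),y).$$

Let $G\in\mathbb R^{N\times N}$ be the neural tangent kernel matrix of all examples, and let $r_G$ be its effective rank:

$$G_{ij}=\frac{\pi-\arccos\langle x_i,x_j\rangle}{2\pi}\,\langle x_i,x_j\rangle,\qquad r_G=\operatorname{tr}\big(G(G+\gamma I)^{-1}\big).$$

We run RSJ on the network itself. That is, $\theta_t$ is obtained by gradient descent on the nonconvex loss (1), started at $\theta_{t-1}$, and the Jacobian is taken at $\theta_t$.

**Theorem 3.** *Let $0<\gamma\le N$ and $\varepsilon,\zeta\in(0,1]$, and put $\Lambda=10\max\{N/\gamma,1/\delta,1/\zeta\}$. Suppose that $k\ge\Lambda^{44}$, that the stepsize is $\eta\le1/(2\Lambda N)$, and that each task is trained for at least $6\log(\Lambda)/(\eta\gamma)$ iterations. For either variant, the following holds with probability at least $1-\delta$. If $s\ge C(r_G+\log(2/\delta))/\varepsilon$, then*

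$$\sqrt{F(\theta_K)/N}\le\sqrt{(1+\varepsilon)\min_\theta F(\theta)/N}+\zeta, \tag{3}$$

$$R(\theta_K)\le(6+2\sqrt\gamma)\sqrt{\frac{y^\top(G+\gamma I)^{-1}y}{N}}+\frac{6+\sqrt{\log(10/\delta)}}{\sqrt N}+\zeta. \tag{4}$$

Theorem 2 of [Hec22] treats two tasks of size $n$ at infinite width. Its risk bound contains the term $10\|J_1\|_F/(\sqrt s\,\alpha^2)$, where $\alpha=\lambda_{\min}(G)$. Since $\|J_1\|_F^2=n/2$ and $\alpha\le1/2$, that term exceeds one whenever $s\le n$. In contrast, (4) is informative for small sketches, as two choices of $\gamma$ show.

- **A fixed sketch size.** We always have $r_G\le N/(2\gamma)$. For $2C\log(2/\delta)\le s\le N$ we can therefore take $\varepsilon=1$ and $\gamma=CN/s$. The first term in (4) is then $O(\sqrt{y^\top G^{-1}y/s})$. The width, and the memory of the merged variant, depend on neither $K$ nor $N$.
- **The joint training bound.** For $\gamma=1$, (4) recovers the bound $O(\sqrt{y^\top G^{-1}y/N})$ known for joint training [ADH+19]. For all inputs on the sphere, $r_G\le C_dN^{1-1/d}$, where $C_d$ depends only on $d$ (Appendix C). For fixed $d$, one sketch with $o(N)$ rows thus suffices for all tasks together.

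We have not optimized the exponent in the width.

## 6 Negative results

No other way of using the sketches improves on RSJ in the worst case.

**Theorem 4.** *Let $K\ge2$, $s\ge r\ge2$, and $\gamma=0$. Consider any learner that outputs $\hat\theta$ given all of task $K$ and, for $t<K$, only $S_tJ_t$, $S_ty_t$, $J_t^\top y_t$, and $y_t$. For every $x>0$,*

$$\sup\ \mathbb P\big(F(\hat\theta)-F(\theta^*)>xD\big)\ge\mathbb P\big(\chi^2_{r-1}/\chi^2_{s-r+2}>x\big).$$

*The supremum is over sequences of $K$ linear tasks with $\operatorname{rank}J=r$, and the two chi-squared variables are independent.*

For $\delta\le1/10$, the ratio on the right exceeds a constant multiple of $(r+\log(1/\delta))/s$ with probability more than $\delta$. This matches Theorem 1i. For $1\ll r\ll s$ the ratio concentrates at $(1+o(1))\,r/s$, which matches the constant in Theorem 1ii. To leading order, the worst case over $K$ tasks therefore equals the worst case over two.

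One might try to prove Theorem 1 from the fact that each $Q_t$ is spectrally close to $A_t=\gamma I+\sum_{i\le t}H_i$. This property is not enough.

**Proposition 1.** *Let $p=2$, $\gamma=1$, and $\varepsilon\in(0,1)$. For every $K$ there are linear tasks with $D\le1$ and matrices $(1-\varepsilon)A_t\preceq Q_t\preceq(1+\varepsilon)A_t$, $0\le t<K$, for which the minimizers of (1) satisfy*

$$\|\theta_K-\theta^*\|_A\ge(1+\varepsilon^2/2)^{K/2}-1.$$

## 7 Conclusion

The sketch size that RSJ needs is determined by the effective rank of the data, regardless of how many tasks the data is split into. The reason is that each sketch is drawn after the center of its penalty has been fixed, so that the errors form a martingale. Our analysis relies on the quadratic training loss and, for networks, on training near initialization. Other losses and networks that learn features remain open.

## References

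[ACW17] H. Avron, K. Clarkson, D. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM, 2017.

[ADH+19] S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.

[CNW16] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.

[COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[EMW+22] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[Hec22] R. Heckel. Provable continual learning via sketched Jacobian approximations. AISTATS, 2022. arXiv:2112.05095.

[KPR+17] J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. PNAS, 2017.

[KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

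[LKW+21] H. Li, A. Krishnan, J. Wu, S. Kolouri, P. Pilly, V. Braverman. Lifelong learning with sketched structural regularization. ACML, 2021.

[LWB25] H. Li, J. Wu, V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.

[MRT12] M. Mohri, A. Rostamizadeh, A. Talwalkar. Foundations of Machine Learning. MIT Press, 2012.

[MWBA23] Y. Min, B. Wright, J. Bernstein, N. Azizan. SketchOGD: Memory-efficient continual learning. arXiv:2305.16424.

[NEL26] S. Nair, A. Eryilmaz, J. Liu. PMF-CL: Pareto-minimal-forgetting continual learner for conflicting tasks. arXiv:2605.19145.

[Oli16] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields, 2016.

[PTX+26] L. Peng, U. Tadipatri, Z. Xu, E. Eaton, R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578.

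[PW16] M. Pilanci, M. Wainwright. Iterative Hessian sketch. JMLR, 2016.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.

[SP21] B. Shi, J. Phillips. A deterministic streaming sketch for ridge regression. AISTATS, 2021.

[SPO20] S. Sridhar, M. Pilanci, A. Özgür. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. IEEE JSAIT, 2020.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[WGM18] S. Wang, A. Gittens, M. Mahoney. Sketched ridge regression. JMLR, 2018.

[YFL+20] D. Yin, M. Farajtabar, A. Li, N. Levine, A. Mott. Optimization and generalization of regularization-based continual learning. arXiv:2006.10974.

[ZWHL24] X. Zhao, H. Wang, W. Huang, W. Lin. A statistical theory of regularization-based continual learning. ICML, 2024.

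## Appendix A. Proof of Theorem 1: Analysis of the sketched recursion

Call a sequence *predictable* if its $t$-th element is a function of $S_1,\dots,S_{t-1}$. The RSJ iterates are predictable. Put

$$B_t=Q_{t-1}+H_t,\qquad E_t=Q_t-B_t .$$

Let $W_t=M_{t-1}$ for the merged sketch and $W_t=0$ for stacked sketches. In both cases,

$$u^\top E_tu=\|W_tu+S_tJ_tu\|^2-\|W_tu\|^2-\|J_tu\|^2,\qquad\|W_tu\|\le\|u\|_{B_t}. \tag{5}$$

In particular, $E_t$ has mean zero given $S_1,\dots,S_{t-1}$.

To allow inexact minimization, let $(\theta_t)$ be any predictable sequence with $\theta_0=0$, and put $\xi_t=\nabla\mathcal L_t(\theta_t)$. For a reference point $\bar\theta$, set $u_t=\theta_t-\bar\theta$ and $z_t=y_t-J_t\bar\theta$. The definition of $\xi_t$ reads

$$B_tu_t=Q_{t-1}u_{t-1}+J_t^\top z_t+\xi_t. \tag{6}$$

Take the inner product with $2u_t$ and use $2u_t^\top Q_{t-1}u_{t-1}\le\|u_t\|_{Q_{t-1}}^2+\|u_{t-1}\|_{Q_{t-1}}^2$. This gives

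$$\|u_t\|_{B_t}^2+\|J_tu_t-z_t\|^2\le\|u_{t-1}\|_{Q_{t-1}}^2+\|z_t\|^2+2\langle\xi_t,u_t\rangle. \tag{7}$$

For the rest of this appendix, $\bar\theta=\theta^*$, so that $\sum_tJ_t^\top z_t=\gamma\theta^*=-Q_0u_0$. Projecting $y_t$ onto the range of $J_t$ changes $\mathcal L_t$ and $F$ by constants and leaves $D$ unchanged. We may therefore assume that $D=\gamma\|\theta^*\|^2+\sum_t\|z_t\|^2$. Summing (6) and (7), with $Q_t=B_t+E_t$, yields

$$B_Ku_K=\sum_{t<K}E_tu_t+\sum_{t\le K}\xi_t, \tag{8}$$

$$\|u_m\|_{B_m}^2+\sum_{t\le m}\|J_tu_t-z_t\|^2\le D+\sum_{t<m}u_t^\top E_tu_t+2\sum_{t\le m}\langle\xi_t,u_t\rangle. \tag{9}$$

Identity (8) expresses the final error through a martingale. Inequality (9), a perturbed form of the be-the-leader lemma [KV05], bounds the variance of that martingale. Neither requires the intermediate matrices $Q_t$ to be accurate.

### A.1 Proof of Theorem 1, part i

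For a sequence $u=(u_t)$, define the seminorms

$$|u|_m=\max\Big\{\Big(\sum_{t\le m}\|J_tu_t\|^2\Big)^{1/2},\ \max_{t\le m}\|W_tu_t\|\Big\},\qquad |u|_0=0 .$$

**Lemma 1.** *There is a numerical constant $C_0$ with the following property. Suppose that $\omega:=C_0\sqrt{(r+\log(2/\delta))/s}\le1/128$. Fix a predictable sequence $u$ and a number $a\ge0$. Each of the following holds with probability at least $1-\delta/4$.*

*a) $\big|\sum_{t\le m}u_t^\top E_tu_t\big|\le\omega a^2$ for all $m$ with $|u|_m\le a$.*

*b) If $|u|_K\le a$, then $\big\|\sum_{t<K}E_tu_t\big\|_{A^{-1}}\le12\omega a$.*

*c) For a fixed $t$, $(1-64\omega)A_t\preceq B_t\preceq(1+64\omega)A_t$.*

Part i of the theorem is the case $\rho=0$ of the next lemma.

**Lemma 2.** *Let $\omega\le1/128$ be as above, let $(\theta_t)$ be predictable, and fix $\rho\ge0$. With probability at least $1-\delta$, every $m$ with $\sum_{t\le m}\|\xi_t\|\le\rho\sqrt\gamma$ satisfies*

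$$\sqrt\gamma\,\|\theta_m-\theta^*\|\le4(\sqrt D+\rho),$$

*and if $m=K$ is such an index, then $\|\theta_K-\theta^*\|_A\le96\,\omega\sqrt D+3\rho$.*

*Proof.* Put $a=4(\sqrt D+\rho)$, and assume the three events of Lemma 1, the last with $t=K$. We show by induction that $|u|_m\le a$ for every such $m$.

Suppose that $|u|_{m-1}\le a$. Let $Y^2$ be the maximum of the left-hand side of (9) over the indices $1,\dots,m$. Since $B_t\succeq\gamma I$, we have $\sum_{t\le m}|\langle\xi_t,u_t\rangle|\le\rho Y$. By (9) and Lemma 1a, $Y^2\le D+\omega a^2+2\rho Y$, and so $Y\le\sqrt D+a/2+2\rho$. By (5) and the triangle inequality,

$$|u|_m\le Y+\sqrt D\le a .$$

This completes the induction and also gives $\sqrt\gamma\|u_m\|\le Y\le a$.

For $m=K$, we use $B_K\succeq A/2$, identity (8), and Lemma 1b to obtain

$$\|u_K\|_A\le2\|B_Ku_K\|_{A^{-1}}\le24\omega a+2\rho\le96\,\omega\sqrt D+3\rho.\qquad\square$$

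### A.2 Proof of Lemma 1

Put $\beta=2e^{-s\omega^2/24}$ and $q=6e^{2(r+1)}$. Choose $C_0$ so large that $4q^2\beta\le\delta/4$. If $J_tu_t=0$ and $W_tu_t=0$, then $E_tu_t=0$. Cases in which a seminorm is bounded by zero are therefore trivial.

**Quadratic sums.** Replace $u_t$ by $u_t1\{|u|_t\le a\}/a$, which is again predictable. Then $h_t=J_tu_t$ satisfies $\sum_t\|h_t\|^2\le1$, and $\|W_tu_t\|\le1$. Given the past, $S_th_t\sim\mathcal N(0,\|h_t\|^2I_s/s)$. Let $|\lambda|\le s/4$ and $x=2\lambda\|h_t\|^2/s$, so that $|x|\le1/2$. By (5) and the moment generating function of the noncentral chi-squared distribution,

$$\log\mathbb E\big[e^{\lambda u_t^\top E_tu_t}\mid S_1,\dots,S_{t-1}\big]=-\frac s2\big(\log(1-x)+x\big)+\frac{\lambda x\|W_tu_t\|^2}{1-x}\le\frac{6\lambda^2\|h_t\|^2}{s}.$$

Here we used $-\log(1-x)-x\le x^2$. Hence $\exp\big(\sum_{t\le m}(\lambda u_t^\top E_tu_t-6\lambda^2\|h_t\|^2/s)\big)$ is a nonnegative supermartingale. Its maximal inequality with $\lambda=\pm s\omega/12$ proves a) with failure probability at most $\beta$.

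**Bilinear sums.** Let $v$ also be predictable, and apply a) to $(u/a\pm v/b)/2$. By polarization, outside an event of probability $2\beta$,

$$\Big|\sum_{t<K}v_t^\top E_tu_t\Big|\le2\omega ab\qquad\text{whenever }|u|_K\le a\text{ and }|v|_K\le b. \tag{10}$$

A fixed vector $v$, viewed as a constant sequence, satisfies

$$\mathbb P\big(|v|_K>\sqrt2\,\|Jv\|\big)\le\beta. \tag{11}$$

To see this, apply a) with $a^2=2\|Jv\|^2$. If $|v|_m\le a$, then

$$\|W_{m+1}v\|^2\le\|M_mv\|^2=\sum_{t\le m}\big(\|J_tv\|^2+v^\top E_tv\big)\le(1+2\omega)\|Jv\|^2\le a^2,$$

so (11) follows by induction.

**From one direction to all directions.** We replace the usual net by a Gaussian direction, in the spirit of [Oli16]. We claim that every random matrix $T$ with $p$ columns satisfies

$$\mathbb P\big(\|TA^{-1/2}\|>4c\big)\le q\,\sup_v\mathbb P\big(\|Tv\|>c\|Jv\|\big). \tag{12}$$

Put $\bar J=JA^{-1/2}$, so that $\|\bar J\|\le1$ and $\|\bar J\|_F^2=r$. Let $g$ be an independent standard Gaussian vector. Given $T$, write $g=g_1e+g_\perp$, where $e$ is a top right singular vector of $TA^{-1/2}$ and $g_\perp\perp e$. The events

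$$\sqrt{r+1}\le g_1\le2\sqrt{r+1}\qquad\text{and}\qquad\|\bar Jg_\perp\|^2\le2(r+1)$$

are independent and have probabilities at least $e^{-2(r+1)}/3$ and $1/2$. If both occur and $\|TA^{-1/2}\|>4c$, then

$$\|TA^{-1/2}g\|\ge g_1\|TA^{-1/2}\|>4c\sqrt{r+1}\ge c\|\bar Jg\|.$$

Fubini's theorem with $v=A^{-1/2}g$ gives (12).

**Proof of b).** Take $T=1\{|u|_K\le a\}\big(\sum_{t<K}E_tu_t\big)^\top$. By (10) and (11), $|Tv|\le2\sqrt2\,\omega a\|Jv\|$ except with probability $3\beta$. Thus (12) gives b) with failure probability at most $3q\beta$.

**Proof of c).** Discarding later tasks does not increase the effective rank, so we may take $t=K$. Put $Z=B_K-A=\sum_{i<K}E_i$. For fixed $u$ and $v$, (10) and (11) give $|v^\top Zu|\le4\omega\|Ju\|\|Jv\|$ except with probability $4\beta$. Apply (12) first to $T=(Zu)^\top$ and then to $T=A^{-1/2}Z$. This gives $\|A^{-1/2}ZA^{-1/2}\|\le64\omega$ except with probability $4q^2\beta$. For the merged sketch, c) is also a known embedding bound [CNW16]. $\square$

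### A.3 Proof of Theorem 1, part ii

Now $\xi_t=0$. By predictability, $\mathbb E\|u_t\|_{Q_t}^2=\mathbb E\|u_t\|_{B_t}^2$. Taking expectations in (7) and using induction, we get for every $m$

$$\mathbb E\|u_m\|_{B_m}^2+\sum_{t\le m}\mathbb E\|J_tu_t-z_t\|^2\le D .$$

With $h_t=J_tu_t$ and $\sum_t\|z_t\|^2\le D$, it follows that

$$\max_t\mathbb E\|h_t\|^2\le D,\qquad\sum_t\mathbb E\|h_t\|^2\le4D. \tag{13}$$

Put $\bar J_t=J_tA^{-1/2}$ and $\ell_t=\|\bar J_t\|_F^2$. Then $\sum_t\ell_t=r$, $\max_t\ell_t=\ell$, and $\|\bar J_t\|^2\le\min\{1,\ell_t\}$. For stacked sketches, $A^{-1/2}E_tu_t=\bar J_t^\top(S_t^\top S_t-I)h_t$. These vectors are martingale differences, so (8) and the Gaussian fourth moment formula give

$$\mathbb E\|B_Ku_K\|_{A^{-1}}^2=\frac1s\sum_{t<K}\mathbb E\big[\ell_t\|h_t\|^2+\|\bar J_t^\top h_t\|^2\big]\le\frac{\min\{r+4,8\ell\}}s\,D .$$

The inequality follows from (13). On $\mathcal E$ we have $\|u_K\|_A\le\|B_Ku_K\|_{A^{-1}}/(1-\varepsilon)$, which proves the bound on the expectation.

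The second bound on $\mathbb P(\mathcal E^c)$ is Lemma 1c. For the first we use the following form of the matrix Bernstein inequality [Tro15, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. Then for $\varepsilon\ge\|V\|^{1/2}+L/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\varepsilon\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\varepsilon^2/2}{\|V\|+L\varepsilon/3}\Big).$$

Put $\bar H_t=\bar J_t^\top\bar J_t$. The matrix $I-A^{-1/2}B_KA^{-1/2}$ is the sum over $t<K$ and $j\le s$ of $X_{tj}=(\bar H_t-g_{tj}g_{tj}^\top)/s$, with independent $g_{tj}\sim\mathcal N(0,\bar H_t)$. We can take $L=\ell/s$, and

$$\sum_{t,j}\mathbb EX_{tj}^2=\frac1s\sum_{t<K}(\ell_t\bar H_t+\bar H_t^2)\preceq\frac{2\ell}s\bar J^\top\bar J .$$

Raising the top eigenvalue of $\bar J^\top\bar J$ to one gives a matrix $V$ with $\|V\|=2\ell/s$ and $\operatorname{tr}V/\|V\|\le r+1$. The claimed bound follows if $\varepsilon^2s\ge5\ell$, and it is trivial otherwise. $\square$

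### A.4 Proof of Corollary 1

We work on the event in the proof of Lemma 2, and write $B=B_K$. Then $\eta\|B\|\le1$. Put $x_j=(I-\eta A)^j\theta^*$ and $d_j=(I-\eta B)^j\theta^*-x_j$, so that

$$\theta^{(j)}-\tilde\theta^{(j)}=\big(I-(I-\eta B)^j\big)(\theta_K-\theta^*)-d_j .$$

The first term has norm at most $96\,\omega\sqrt D/\sigma_r$. For the second, write $d_{j+1}=d_j-\eta B^{1/2}(g+h)$ with $g=B^{1/2}d_j$ and $h=B^{-1/2}(B-A)x_j$. Then

$$\|d_{j+1}\|^2-\|d_j\|^2\le-2\eta\langle g,g+h\rangle+\eta\|g+h\|^2\le\eta\|h\|^2\le2(64\omega)^2\eta\|x_j\|_A^2 .$$

Since $d_0=0$ and $\eta\sum_j\|x_j\|_A^2\le\|\theta^*\|^2$, we get $\|d_j\|\le91\,\omega\|\theta^*\|$. Finally, $D\le\|y\|^2$ and $\|\theta^*\|\le\|y\|/\sigma_r$. $\square$

## Appendix B. Proof of the results in Sections 4.1 and 4.2

### B.1 Proof of inequality (2)

By the standard bounds on the singular values of Gaussian matrices, $nI/2\preceq H_t\preceq2nI$ for all $t$ with probability at least $0.99$. On this event, $A\succeq KnI/2$ and $\ell\le4d/K$.

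Let $z_t$ be the noise vector of task $t$, and let $\Pi_t$ project onto the range of $J_t$. Evaluating $F$ at $\bar\mu$ gives $D\le\sum_t\|J_t(\mu_t-\bar\mu)+\Pi_tz_t\|^2$, and this sum has mean $Kn\Delta^2+Kd\sigma^2$. By Theorem 1ii with $\varepsilon=1/2$ and two applications of Markov's inequality, $\|\theta_K-\theta^*\|$ is at most the second term of (2), outside a further event of probability $0.03$.

Moreover, $A(\theta^*-\bar\mu)=\sum_t[(H_t-nI)(\mu_t-\bar\mu)+J_t^\top z_t]$ has expected squared norm $Kn((d+1)\Delta^2+d\sigma^2)$. By Markov's inequality, $\|\theta^*-\bar\mu\|$ is at most the first term of (2), outside a further event of probability $0.01$. $\square$

### B.2 Proof of Theorem 2

Put $v_t=\theta_t-\theta^\circ$ and

$$Y_t=\|v_t\|_{B_t}^2+\sum_{i\le t}\|J_iv_i\|^2,\qquad Y_0=\gamma\|\theta^\circ\|^2 .$$

Let $\mathcal G_t$ be generated by $z_1,\dots,z_t$ and $S_1,\dots,S_{t-1}$. We use (6) and (7) with $\bar\theta=\theta^\circ$. By (6), the mean of $\langle z_t,J_tv_t\rangle$ over $z_t$ is at most $\sigma^2\operatorname{tr}(B_t^{-1}H_t)$. Expanding the square in (7) therefore gives

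$$\mathbb E[Y_t\mid\mathcal G_{t-1}]\le Y_{t-1}+2\sigma^2\,\mathbb E[\operatorname{tr}(B_t^{-1}H_t)\mid\mathcal G_{t-1}]. \tag{14}$$

Lemma 1c, with $\delta/\kappa$ in place of $\delta$, shows that $B_t\succeq A_t/2$ except with probability $1/\kappa$. We always have $B_t\succeq\gamma I\succeq A_t/\kappa$. Hence $\mathbb EB_t^{-1}\preceq3A_t^{-1}$. The usual log-determinant argument of online regression gives

$$\sum_t\operatorname{tr}(A_t^{-1}H_t)\le\sum_t\log\frac{\det A_t}{\det A_{t-1}}=\log\det(A/\gamma)\le r(1+\log\kappa).$$

The last step applies $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ to the eigenvalues of $J^\top J/\gamma$.

Put $V=\gamma\|\theta^\circ\|^2+6\sigma^2r(1+\log\kappa)$ and $a^2=4V/\delta$. By (14), $\mathbb EY_\tau\le V$ for every stopping time $\tau\le K$. Stopping when $Y_t$ first exceeds $a^2$ shows that $|v|_K^2\le\max_tY_t\le a^2$ with probability at least $1-\delta/4$. Also,

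$$\mathbb E\|\theta^*-\theta^\circ\|_A^2=\mathbb E\Big\|\sum_tJ_t^\top z_t-\gamma\theta^\circ\Big\|_{A^{-1}}^2\le\sigma^2r+\gamma\|\theta^\circ\|^2\le V,$$

so $\|\theta^*-\theta^\circ\|_A\le a$ with probability at least $1-\delta/4$. Identity (8) can be written as

$$B_K(\theta_K-\theta^*)=\sum_{t<K}E_tv_t-(B_K-A)(\theta^*-\theta^\circ).$$

Given the noise, $v$ is predictable. By Lemma 1b and 1c and a union bound, $\|\theta_K-\theta^*\|_A\le2(12+64)\,\omega a$ with probability at least $1-\delta$. $\square$

## Appendix C. Proof of Theorem 3: Guarantees for two-layer neural networks

We show that the network's iterates are inexact RSJ iterates for the linearized model, and then apply Lemma 2. Let $\psi(x)$ be the gradient of $f_\theta(x)$ at $\theta=0$. A superscript $0$ marks quantities of the linear model $\langle\psi(x),\theta\rangle$, formed with the same matrices $S_t$. The symbols $\theta^*$, $r$, and $D$ also refer to this model. Put $\nu=\Lambda^{-6}$ and $\mathcal B=\{\theta:\|\theta\|\le\Lambda^2\}$. We exclude nine events below, each of probability at most $\delta/10$. Note that $1/\Lambda\le\delta/10$.

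**Bounding the linearization error.** Let $e(x)=\sup_{\theta\in\mathcal B}\|\nabla f_\theta(x)-\psi(x)\|$. All gradients have norm at most one. Integrating along the segment from $0$ to $\theta\in\mathcal B$ gives

$$|f_\theta(x)|\le\Lambda^2,\qquad|f_\theta(x)-\langle\psi(x),\theta\rangle|\le\Lambda^2e(x). \tag{15}$$

As in [ADH+19], we count changes of activation. Neuron $j$ can change only if $|\langle w_j,x\rangle|\le\tau$ or $\|\theta_{[j]}\|>\tau$. With $\tau=(\Lambda^4/k)^{1/3}$, this gives

$$\mathbb E\,e(x)^2\le\tau+\frac{\Lambda^4}{k\tau^2}=2\tau\le\frac{\nu^2}{\Lambda}.$$

By Markov's inequality, after excluding two events, the mean of $e(x)^2$ is at most $\nu^2$ both over the sample and over the population. In particular, the sums $e_t=\sum_ie(x_{t,i})$ over the examples of task $t$ satisfy $\sum_te_t\le N\nu$.

**Comparing the kernels.** Given the data, $G^0=J^0J^{0\top}$ is an average of $k/2$ iid matrices with mean $G$, and $\mathbb E\|G^0-G\|_F^2\le N^2/k$. Likewise, $\operatorname{tr}(G^0(G+\gamma I)^{-1})$ is an average of $k/2$ iid variables in $[0,N/\gamma]$ with mean $r_G$. By Chebyshev's inequality, after excluding two more events, $\|G^0-G\|\le\gamma/2$ and this trace is at most $r_G+1$. Then $G^0+\gamma I\succeq(G+\gamma I)/2$. With $b^2=y^\top(G+\gamma I)^{-1}y$, we obtain

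$$r\le2(r_G+1),\qquad F^0(\theta^*)=\gamma\,y^\top(G^0+\gamma I)^{-1}y\le2\gamma b^2. \tag{16}$$

**Bounding the sketches.** Condition on the data and the initialization, and assume the condition on $s$. Let $\tilde M_t$ be the sketch built from the matrices $(J_t-J_t^0)1\{\theta_t\in\mathcal B\}$. For predictable input matrices, the squared Frobenius norm of either type of sketch is a nonnegative submartingale. Its conditional mean increment is the squared Frobenius norm of the new input. By Doob's inequality, after excluding three events, we have for all $t$

$$\|M_t\|_F^2\le\Lambda N,\qquad\|M_t^0\|_F^2\le\Lambda N,\qquad\|\tilde M_t\|_F^2\le\Lambda N\nu^2 .$$

Consequently, $\|Q_t-Q_t^0\|\le2\Lambda N\nu$ as long as $\theta_1,\dots,\theta_t\in\mathcal B$.

The network's iterates are predictable. The eighth event that we exclude is the failure of Lemma 2 for the linear model, with $\xi_t=\nabla\mathcal L_t^0(\theta_t)$, $\rho=\sqrt N/\Lambda$, and $\delta/10$ in place of $\delta$. By (16) and the condition on $s$, the lemma applies with $96\,\omega\le\sqrt\varepsilon$.

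**Following gradient descent.** We show by induction on $m$ that

$$\sum_{t\le m}\|\xi_t\|\le\rho\sqrt\gamma\qquad\text{and}\qquad\|\theta_m\|\le\Lambda-1. \tag{17}$$

The first claim implies the second. Indeed, $D$ and $\gamma\|\theta^*\|^2$ are at most $F^0(0)\le N$, so Lemma 2 gives $\|\theta_m\|\le9\sqrt{N/\gamma}\le\Lambda-1$.

Assume (17) for all $m<t$, and define the affine map

$$g(\theta)=Q_{t-1}(\theta-\theta_{t-1})+J_t^{0\top}(J_t^0\theta-y_t).$$

Its linear part $B=Q_{t-1}+H_t^0$ satisfies $\gamma I\preceq B\preceq2\Lambda NI$, and $\|g(\theta_{t-1})\|\le\Lambda n_t$. For $\theta\in\mathcal B$, (15) gives

$$\|\nabla\mathcal L_t(\theta)-g(\theta)\|\le(\Lambda^2+1)e_t+\Lambda^2e_t\le3\Lambda^2e_t .$$

Let $\theta^{(j)}$ be the gradient descent iterates on task $t$, and put $g_j=g(\theta^{(j)})$. Then

$$g_{j+1}=(I-\eta B)g_j-\eta B\big(\nabla\mathcal L_t(\theta^{(j)})-g_j\big).$$

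Suppose that $\theta^{(0)},\dots,\theta^{(j-1)}\in\mathcal B$. Summing a geometric series and using $\|B\|/\gamma\le\Lambda^2/5$, we obtain

$$\|g_j\|\le(1-\eta\gamma)^j\Lambda n_t+\Lambda^4e_t,$$

$$\|\theta^{(j)}-\theta_{t-1}\|=\|B^{-1}(g_j-g_0)\|\le c_t:=\frac{2\Lambda n_t+\Lambda^4e_t}{\gamma}.$$

We have $\sum_{i\le K}c_i\le3\Lambda N/\gamma\le\Lambda^2/2$. Hence $\theta^{(j)}\in\mathcal B$ as well, and the bounds hold for all $j$. At the last iteration, $(1-\eta\gamma)^j\le\nu$. Since $\xi_t=g(\theta_t)+(Q_{t-1}^0-Q_{t-1})(\theta_t-\theta_{t-1})$, it follows that

$$\|\xi_t\|\le\nu\Lambda n_t+\Lambda^4e_t+2\Lambda N\nu c_t .$$

The same bound holds for the earlier tasks. Summing gives

$$\sum_{i\le t}\|\xi_i\|\le N\nu(\Lambda+\Lambda^4+\Lambda^3)\le2N/\Lambda^2\le\rho\sqrt\gamma,$$

which proves (17).

**Bounding the training loss.** By Lemma 2 and $D\le F^0(\theta^*)$,

$$\sqrt{F^0(\theta_K)}\le\sqrt{(1+\varepsilon)F^0(\theta^*)}+3\sqrt N/\Lambda. \tag{18}$$

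By (15), $\sqrt F$ and $\sqrt{F^0}$ differ by at most $\Lambda^2\nu\sqrt N\le\sqrt N/\Lambda$ on $\mathcal B$. Every global minimizer of $F$ lies in $\mathcal B$, because $F(0)\le N$. This proves (3), with additive error at most $6/\Lambda\le\zeta$.

**Bounding the generalization error.** By (16) and (18), $\|\theta_K\|\le2b+1$, and the linear model at $\theta_K$ has empirical risk at most $2b\sqrt{\gamma/N}+3/\Lambda$.

The class $\{\langle\psi(\cdot),\theta\rangle:\|\theta\|\le m\}$ has Rademacher complexity at most $m/\sqrt N$. By McDiarmid's inequality, symmetrization, and contraction [MRT12], with probability at least $1-\delta'$ the risk exceeds the empirical risk by at most

$$\frac{2m}{\sqrt N}+\sqrt{\frac{\log(1/\delta')}{2N}}$$

uniformly over the class. These three steps only require the examples to be independent. Take $\delta'=2^{-m}\delta/10$ and a union bound over integers $m\ge1$; this excludes the ninth event. For $m=\lceil2b+1\rceil$, the generalization error is then at most $(6b+6+\sqrt{\log(10/\delta)})/\sqrt N$. By (15), passing from the linear model to the network adds at most $1/\Lambda$ to the risk. Adding the three contributions gives (4). $\square$

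**Bounding the effective rank.** It remains to verify the bound on $r_G$ stated after the theorem. Let $\Psi$ be a feature map of the kernel. Inputs at angle $\alpha\le1$ satisfy

$$\|\Psi(x)-\Psi(x')\|^2=1-(1-\alpha/\pi)\cos\alpha\le\alpha .$$

Project the features onto the span of the features of an $\alpha$-net of the sphere. This writes $G$ as a sum of two positive semidefinite matrices, one of rank $O_d(\alpha^{-(d-1)})$ and one of trace at most $N\alpha$. Hence $r_G\le O_d(\alpha^{-(d-1)})+N\alpha/\gamma$. The choice $\alpha=(\gamma/N)^{1/d}$ gives $r_G\le C_d(N/\gamma)^{1-1/d}$.

## Appendix D. Proof of the results in Section 6

### D.1 Proof of Theorem 4

As in the lower bounds for sketch-and-solve [PW16, SPO20], we reduce to a statistical estimation problem. Let $p=r$, and let $J_t=0$ and $y_t=0$ for $t\le K-2$. For $w\in\mathbb R^{r-1}$ and $L>0$, take

$$J_{K-1}=\begin{pmatrix}1&0\\-w&I_{r-1}\end{pmatrix},\qquad y_{K-1}=0,\qquad J_K=(L,0,\dots,0),\qquad y_K=L .$$

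Write $\theta=(\alpha,\theta')$ and $c=L^2/(1+L^2)$. Then $D=c<1$ and

$$F(\theta)-F(\theta^*)=(1+L^2)(\alpha-c)^2+\|\theta'-\alpha w\|^2 .$$

Write $\sqrt s\,S_{K-1}=[g,X]$, where $g$ is the first column. The learner's only information about $w$ is the pair $(X,\,g-Xw)$. Draw $w\sim\mathcal N(0,L^2I)$. The posterior of $w$ is then Gaussian with covariance $\Sigma=(X^\top X+L^{-2}I)^{-1}$.

Let $L$ be so large that $c_L=c-\sqrt x/L>0$. If the learner outputs $\alpha<c_L$, the gap exceeds $x$. Otherwise we use Anderson's inequality, which says that among balls of a given radius, the one centered at the mean has the largest Gaussian measure. It shows that the gap exceeds $x$ with posterior probability at least $\mathbb P(c_L^2\,z^\top\Sigma z>x\mid X)$, where $z\sim\mathcal N(0,I_{r-1})$ is independent of $X$.

Letting $L\to\infty$, the supremum in the theorem is at least $\mathbb P(z^\top(X^\top X)^{-1}z>x)$. By rotation invariance, $z^\top(X^\top X)^{-1}z$ is distributed as $\|z\|^2[(X^\top X)^{-1}]_{11}$. The reciprocal of this diagonal entry is the squared distance of the first column of $X$ from the span of the other $r-2$ columns, so it has law $\chi^2_{s-r+2}$. $\square$

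### D.2 Proof of Proposition 1

Fix a unit vector $\theta^\circ$. We construct the tasks one at a time, always with $y_t=J_t\theta^\circ$. Put $u_t=\theta_t-\theta^\circ$, so that $\|u_0\|_{A_0}=1$.

Given the first $t-1$ tasks, choose coordinates in which $A_{t-1}=I$ and $u_{t-1}=c\,(1,\varepsilon)$ for some $c>0$. In these coordinates, take

$$Q_{t-1}=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix},\qquad J_t=(0,L).$$

The eigenvalues of $Q_{t-1}$ are $1\pm\varepsilon$, as required. As $L\to\infty$, the vector $u_t$ converges to the minimizer of $\|u-u_{t-1}\|_{Q_{t-1}}$ among vectors with second coordinate zero. This minimizer is $c\,(1+\varepsilon^2,0)$, and its squared norm is $(1+\varepsilon^2)\|u_{t-1}\|^2$. For a sufficiently large $L$ we therefore have

$$\|u_t\|_{A_t}^2\ge\|u_t\|_{A_{t-1}}^2\ge(1+\varepsilon^2/2)\,\|u_{t-1}\|_{A_{t-1}}^2 .$$

Finally, $F(\theta^*)+\|\theta^\circ-\theta^*\|_A^2=F(\theta^\circ)=1$. Thus $D\le1$ and $\|\theta^\circ-\theta^*\|_A\le1$, and the triangle inequality completes the proof. $\square$
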